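\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\La}{\mathcal{L}^\alpha}
\newcommand{\ind}{\mathbf{1}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\dJ}{\mathrm{d}_{\mathrm{J1}}}
\newcommand{\dM}{\mathrm{d}_{\mathrm{M1}}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Functional CLTs for deterministic integrands\\ against coupled CTRWs}
\author{Claude}
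\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the integrals $\int_0^\bullet f_n\diff X^n$, where the $f_n$ are deterministic Borel functions, uniformly bounded near the origin, and $X^n$ is a continuous-time random walk (CTRW). Its innovations and waiting times are jointly in the normal domain of attraction of a law with strictly stable marginals of indices $\alpha\in(0,2]$ and $\beta\in(0,1)$. They may be coupled arbitrarily, and the jumps may at the same time be correlated through a non-negative, suitably summable filter. For limiting integrands in the natural $L^\alpha$ class, we give a condition on the $f_n$ under which the CTRWs and the integrals converge together in the M1 topology (in J1 for uncorrelated CTRWs). The condition involves only $\alpha$ and the waiting times. It is also necessary if $\alpha<2$ or the CTRW is uncorrelated. The proof rests on time reversal. We show that the semimartingale theory used in earlier work cannot give the result, as the limiting integrator need not be a semimartingale.
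\end{abstract}

\section{Introduction}

This paper concerns functional CLTs for integrals of deterministic functions $f_n$ against heavy-tailed continuous-time random walks (CTRWs). The problem comes from the work of Scalas \& Viles \cite{scalas} on damped oscillators, and it is the first of the applications treated by S\o jmark \& Wunderlich \cite{SW}. Their Propositions 2.1--2.3 assume that $f_n\to f$ in the M1 topology. They deal separately with \emph{coupled} CTRWs, where a jump depends on the preceding waiting time, and with \emph{correlated} CTRWs, where the jumps form a moving average.

Our goal is to replace these results by one criterion, given in Theorem \ref{thm:main}. We work under the standard assumptions \eqref{eq:doa} and \eqref{eq:filter} below. The $f_n$ are Borel functions, uniformly bounded near the origin, and the limit $f$ is bounded near the origin and almost surely $\alpha$-integrable against the limiting clock. The theorem goes beyond \cite{SW}, and beyond what the later version of its companion \cite{SW2} gives for deterministic integrands, in three ways. Firstly, any coupling is allowed, without the conditional centring required in \cite{SW2}, and it may be combined with correlation. Secondly, the integrands need not be c\`adl\`ag or locally bounded. Thirdly, the criterion is necessary as well as sufficient, except for correlated CTRWs with $\alpha=2$, where necessity can fail.

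The earlier works rely on limit theorems for semimartingales. These do not apply to a general coupling, because the time elapsed since the last jump helps to predict the next one. Our starting point is that a jump time is a symmetric function of all the steps leading up to it. When the steps are revealed in reverse order, a deterministic function of a jump time is therefore known before any of the innovations that it multiplies. This deals with coupling and correlation simultaneously.

The next subsection fixes the model. Section \ref{sect:reversal} develops the estimates in reversed time, and Section \ref{sect:physics} proves the main theorem. Section \ref{sect:finance} shows that the result does not extend to adapted integrands and that the limit need not be a semimartingale.

\subsection{Functional CLTs for coupled and correlated CTRWs}\label{subsect:CTRW}

Let $\xi_k=(\theta_k,J_k)$, $k\in\mathbb Z$, be i.i.d.~in $\R\times(0,\infty)$, with arbitrary dependence between $\theta_k$ and $J_k$. Put $S_k:=\theta_1+\dots+\theta_k$ and $L_k:=J_1+\dots+J_k$. We assume throughout that
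\begin{equation}\label{eq:doa}
\bigl(k^{-1/\alpha}S_k,\;k^{-1/\beta}L_k\bigr)\;\Rightarrow\;(Z_1,D_1).
\end{equation}
Here $(Z,D)$ is a L\'evy process, $Z$ is non-degenerate and strictly $\alpha$-stable with $\alpha\in(0,2]$, and $D$ is a $\beta$-stable subordinator with $\beta\in(0,1)$. Suppressing the dependence on $n$, write
\[
b:=n^\beta,\qquad a:=b^{1/\alpha},\qquad \sigma_k:=L_k/n .
\]
With $N(t):=\max\{k\ge0:L_k\le t\}$, the CTRW is
\begin{equation}\label{eq:CTRW}
X^n_t:=\frac1a\sum_{k=1}^{N(nt)}\zeta_k,\qquad \zeta_k:=\sum_{j=0}^\infty c_j\theta_{k-j},
\end{equation}
where we always assume that
\begin{equation}\label{eq:filter}
c_j\ge0,\qquad c:=\sum_{j\ge0}c_j>0,\qquad \sum_{j\ge0}c_j^\rho<\infty\quad\text{for some }\rho\in(0,\alpha)\cap(0,1].
\end{equation}
The series in \eqref{eq:CTRW} then converges absolutely almost surely. For $\alpha>1$, the summability condition just says $c<\infty$. The CTRW is \emph{uncorrelated} if $c_j=0$ for all $j\ge1$. For a Borel function $h:[0,\infty)\to\R$, we set
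\[
\int_0^t h\diff X^n:=\frac1a\sum_{k=1}^{N(nt)}h(\sigma_k)\,\zeta_k .
\]

Let $E_t:=\inf\{s\ge0:D_s>t\}$ and $E^n_t:=N(nt)/b$. Then $E$ is continuous and $E^n\Rightarrow E$ locally uniformly. Skorokhod's invariance principle and the theorem of Straka \& Henry \cite[Thm.~3.6]{straka} give
\begin{equation}\label{eq:SH}
\bar X^n:=a^{-1}S_{N(n\bullet)}\;\Rightarrow\;X:=\bigl((Z^-)_E\bigr)^+\qquad\text{on }(\D_\R[0,\infty),\dJ),
\end{equation}
where $x^\pm(t):=x(t\pm)$. In the uncoupled case $X=Z_E$. The M1 limit theory for correlated, uncoupled CTRWs is due to Meerschaert, Nane \& Xiao \cite{MNX}, building on Avram \& Taqqu \cite{avram}.

We measure integrands by the random quantities
\[
V^n_T(h):=\int_{[0,T]}|h|^\alpha\diff E^n=\frac1b\sum_{k=1}^{N(nT)}|h(\sigma_k)|^\alpha,\qquad V_T(h):=\int_{[0,T]}|h|^\alpha\diff E .
\]
Both satisfy $V(h+h')\le2V(h)+2V(h')$, and $V^n_T(h)\Rightarrow V_T(h)$ for continuous $h$. We also need the renewal measures $U_n$ and $U$, defined by $U_n[0,t]:=\E[E^n_t]$ and $U[0,t]:=\E[E_t]=t^\beta\,\E[E_1]$. The bound $\Pro(N(nT)\ge m\lceil b\rceil)\le\Pro(\sigma_{\lceil b\rceil}\le T)^m$ shows that $(E^n_T)_{n\ge1}$ is uniformly integrable. Hence $U_n\to U$ weakly on every $[0,T]$.

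A family of functions is called \emph{bounded near the origin} if there are $M,t_0>0$ such that every member is bounded by $M$ on $[0,t_0]$. We write $|x|^*_T:=\sup_{t\le T}|x_t|$, and ucp stands for uniform convergence on compacts in probability. M1 always means the strong M1 topology of \cite[Ch.~12]{whitt}. As there, each of $\dJ$ and $\dM$ is obtained by integrating the corresponding distance on $[0,t]$, truncated at $1$, against $e^{-t}\diff t$. In particular, both are at most $|x-y|^*_T+e^{-T}$.

\section{Time reversal in coupled CTRW models}\label{sect:reversal}

For It\^o integrals against a symmetric stable process, Rosi\'nski \& Woyczy\'nski \cite{RW} showed that the size of the integral is governed by the $\alpha$-th power of the integrand. In this section we prove an asymptotic analogue for coupled CTRWs. We use the filtration from the reverse martingale proof of the law of large numbers. It is the discrete counterpart of the time reversal of L\'evy processes in Jacod \& Protter \cite{JP}.

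Put $\theta:=\theta_1$ and $\tau(y):=(y\wedge1)\vee(-1)$. Assumption \eqref{eq:doa} has the following classical consequences (see \cite[Ch.~2]{IL} and \cite[Sect.~VII.2]{JS}). If $\alpha=2$, then $\E[\theta^2]<\infty$. If $\alpha<2$, then $x^\alpha\Pro(|\theta|>x)$ has a limit in $(0,\infty)$. If $\alpha>1$, then $\E[\theta]=0$. If $\alpha=1$, then the $1$-Lipschitz function $x\mapsto x\E[\tau(\theta/x)]$ converges along the integers, so it is bounded. Integrating the tail, we get for all $u\in\R$ that
\begin{equation}\label{eq:mom1}
\E|\tau(u\theta)|\le C|u|^\alpha\ \text{ if }\alpha<1,\qquad \E[(|u\theta|-1)^+]\le C|u|^\alpha\ \text{ if }\alpha>1,
\end{equation}
and, for every $\alpha\in(0,2]$,
\begin{equation}\label{eq:mom2}
\Pro(|u\theta|>1)\le\E[\tau(u\theta)^2]\le C|u|^\alpha,\qquad|\E[\tau(u\theta)]|\le C|u|^\alpha .
\end{equation}
The letter $C$ denotes constants depending only on the law of $\theta$ and on $\rho$. By truncation and Kolmogorov's inequality, \eqref{eq:mom2} yields
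\begin{equation}\label{eq:indep}
\Pro\Bigl(\max_m\Bigl|\sum_{k\le m}u_k\theta_k\Bigr|>1\Bigr)\le C\sum_k|u_k|^\alpha
\end{equation}
for any finite deterministic sequence $(u_k)$.

\subsection{On reverse predictable sums}

For $k\ge0$, let $\G_k$ consist of the events in $\sigma(\xi_1,\xi_2,\dots)$ that are invariant under permutations of $\xi_1,\dots,\xi_k$. These $\sigma$-algebras decrease in $k$. The step $\xi_k$ is $\G_{k-1}$-measurable, and $\sigma_m$ is $\G_k$-measurable for all $m\ge k$. We call a sequence $(H_k)$ \emph{reverse predictable} if each $H_k$ is $\G_k$-measurable. By exchangeability, for every bounded Borel function $\phi$, such a sequence satisfies
\begin{equation}\label{eq:exch}
\E[\phi(H_k,\theta_k)\mid\G_k]=\frac1k\sum_{i=1}^k\phi(H_k,\theta_i).
\end{equation}
If $\eta_k$ is bounded and $\G_{k-1}$-measurable, then the variables $\eta_k-\E[\eta_k\mid\G_k]$, read from $k=K$ down to $k=1$, are martingale differences. A forward partial sum is a difference of two backward ones, so Doob's inequality gives
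\begin{equation}\label{eq:doob}
\E\Bigl[\max_{m\le K}\Bigl|\sum_{k=1}^m\bigl(\eta_k-\E[\eta_k\mid\G_k]\bigr)\Bigr|^2\Bigr]\le16\sum_{k=1}^K\E[\eta_k^2].
\end{equation}

\begin{lemma}\label{lem:bounded}
If $(H_k)$ is reverse predictable with $|H_k|\le1$, then, for all $K\ge1$ and $x>0$,
\[
\Pro\Bigl(\max_{m\le K}\Bigl|\sum_{k=1}^mH_k\theta_k\Bigr|>x\Bigr)\le CKx^{-\alpha}.
\]
\end{lemma}

\begin{proof}
We may assume $w:=Kx^{-\alpha}\le1$. Let $\eta_k:=H_k\tau(\theta_k/x)$. By \eqref{eq:mom2}, we have $\sum_{k\le K}\E[\eta_k^2]\le Cw$, and $\eta_k=H_k\theta_k/x$ for all $k\le K$ outside an event of probability at most $Cw$. By \eqref{eq:exch} and \eqref{eq:mom2},
\[
\sum_{k=1}^K\bigl\|\E[\eta_k\mid\G_k]\bigr\|_2\le\sum_{k=1}^K\Bigl\|\frac1k\sum_{i=1}^k\tau(\theta_i/x)\Bigr\|_2\le C\sum_{k=1}^K\bigl(k^{-1/2}x^{-\alpha/2}+x^{-\alpha}\bigr)\le C\sqrt w .
\]
With \eqref{eq:doob}, this bounds the second moment of $\max_{m\le K}|\sum_{k\le m}\eta_k|$ by $Cw$. Chebyshev's inequality completes the proof.
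\end{proof}

For unbounded integrands, we need \eqref{eq:mom2} for the empirical laws appearing in \eqref{eq:exch}. Let $\Lambda_k$ be the infimum of all $\lambda>0$ such that, for every $u\in\R$,
\begin{equation}\label{eq:Lambda}
\frac1k\sum_{i=1}^k\tau(u\theta_i)^2\le\lambda|u|^\alpha,\qquad
\Bigl|\frac1k\sum_{i=1}^k\tau(u\theta_i)\Bigr|\le\lambda\bigl(|u|^\alpha+\ind_{\{\alpha>1\}}|u|\,k^{1/\alpha-1}\bigr).
\end{equation}
It suffices to test rational $u$, so $\Lambda_k$ is $\G_k$-measurable. From now on, given $0<3\delta<R$, we write
\[
k_0:=\lceil\delta b\rceil,\qquad K:=\lceil Rb\rceil,\qquad A_{n,\lambda}:=\Bigl\{\max_{k_0<k\le K}\Lambda_k\le\lambda\Bigr\},
\]
and we take $n$ so large that $k_0\le2\delta b$ and $2k_0\le K\le 2Rb$.

\begin{lemma}\label{lem:empirical}
For fixed $\delta$ and $R$, we have $\lim_{\lambda\to\infty}\limsup_{n\to\infty}\Pro(A_{n,\lambda}^c)=0$.
\end{lemma}

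\begin{proof}
Daniels' identity \cite{daniels} says that the empirical distribution function $\Gamma$ of a finite i.i.d.~uniform sample satisfies $\Pro(\sup_{0<v\le1}\Gamma(v)/v>\lambda)=1/\lambda$ for $\lambda\ge1$. By the quantile transform, the variables
\[
W:=\sup_{x\ge0}\frac{\#\{1\le i\le K:|\theta_i|>x\}}{K\,\Pro(|\theta|>x)}\qquad(0/0:=0)
\]
are therefore tight as $n$ varies. Let $\psi$ be continuous and non-decreasing with $\psi(0)=0$. Integrating against $\diff\psi$ gives, simultaneously for all such $\psi$,
\begin{equation}\label{eq:daniels}
\frac1k\sum_{i=1}^k\psi(|\theta_i|)\le\frac{K}{k_0}\,W\,\E[\psi(|\theta|)],\qquad k_0<k\le K.
\end{equation}
By \eqref{eq:mom2}, the first inequality in \eqref{eq:Lambda} thus holds with a tight constant. If $\alpha<1$, so does the second, by \eqref{eq:mom1}. If $\alpha>1$, then
\[
\Bigl|\frac1k\sum_{i=1}^k\tau(u\theta_i)\Bigr|\le|u|\frac{|S_k|}k+\frac1k\sum_{i=1}^k(|u\theta_i|-1)^+ .
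\]
The last term is handled by \eqref{eq:daniels} and \eqref{eq:mom1}, while $k_0^{-1/\alpha}\max_{k\le K}|S_k|$ is tight by \eqref{eq:indep}.

For $\alpha=1$, it remains to prove that $K^{-1}\sup_{x>0}\max_{k\le K}|\sum_{i\le k}x\tau(\theta_i/x)|$ is tight. We have $x\tau(\theta_i/x)=\int_0^x\sgn(\theta_i)\ind_{\{|\theta_i|>y\}}\diff y$. Let $M_k(y)$ be the sum over $i\le k$ of these integrands minus their means. For $x\le K$, \eqref{eq:mom2} gives
\[
\max_{k\le K}\Bigl|\sum_{i=1}^kx\tau(\theta_i/x)\Bigr|\le CK+\int_0^K\max_{k\le K}|M_k(y)|\diff y .
\]
By Doob's inequality, the integral has expectation at most $2\int_0^K(CK/y)^{1/2}\diff y$, which is of order $K$. For $x>K$, the sum differs from its value at $x=K$ by at most $Q:=\sum_{i\le K}|\theta_i|\ind_{\{|\theta_i|>K\}}$. Finally, $\E[(Q/K)^{1/2}]\le K^{1/2}\,\E[|\theta|^{1/2};|\theta|>K]\le C$.
\end{proof}

\begin{lemma}\label{lem:weak}
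There is a constant $C'$, depending only on $\delta,R,\lambda$ and $\alpha$, such that, for all reverse predictable $(H_k)$ and all $v,x>0$,
\[
\Pro\Bigl(\max_{m\le K}\Bigl|\frac1a\sum_{k_0<k\le m}H_k\theta_k\Bigr|>x,\ \ \frac1b\sum_{k_0<k\le K}|H_k|^\alpha\le v,\ \ A_{n,\lambda}\Bigr)\le C'vx^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $w:=vx^{-\alpha}$ and, for $k_0<k\le K$,
\[
u_k:=\frac{H_k}{ax}\,\ind\Bigl\{\Lambda_k\le\lambda,\ \frac1b\sum_{l=k}^K|H_l|^\alpha\le v\Bigr\},\qquad\eta_k:=\tau(u_k\theta_k).
\]
Then $(u_k)$ is reverse predictable and $\sum_k|u_k|^\alpha\le w$. On the event in the statement, all the indicators equal one. By \eqref{eq:exch} and \eqref{eq:Lambda}, we have $\sum_k\E[\eta_k^2]\le\lambda w$. Using H\"older's inequality when $\alpha>1$, we also have
\[
\sum_k\bigl|\E[\eta_k\mid\G_k]\bigr|\le\lambda w+\ind_{\{\alpha>1\}}\,\lambda w^{1/\alpha}\Bigl(\sum_{k_0<k\le K}\frac1k\Bigr)^{1-1/\alpha}.
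\]
As $K/k_0\le 2R/\delta$, there is $w_0>0$, independent of $n$, such that this is at most $1/2$ when $w\le w_0$. The probability that some $|u_k\theta_k|$ exceeds $1$ is at most $\lambda w$. So, for $w\le w_0$, \eqref{eq:doob} bounds the probability in the statement by $\lambda w+64\lambda w$. For $w>w_0$, it is trivially at most $w/w_0$.
\end{proof}

\subsection{On the size of the integrals}

In the next two propositions, $T>0$ is fixed, the $h_n$ are Borel functions with $|h_n|\le M$ on $[0,t_0]$, and $n\to\infty$ along an arbitrary subsequence. In the proofs we assume, as we may, that $h_n=0$ on $(T,\infty)$. We use the event
\[
B_n:=\{\sigma_{2k_0}\le t_0,\ \sigma_K>T\}.
\]
Note that $\limsup_n\Pro(B_n^c)\le\Pro(D_{2\delta}\ge t_0)+\Pro(D_R\le T)$, which vanishes as $\delta\to0$ and $R\to\infty$.

\begin{prop}\label{prop:upper}
If $V^n_T(h_n)\to0$ in probability, then $|\int_0^\bullet h_n\diff X^n|^*_T\to0$ in probability.
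\end{prop}

\begin{proof}
Let $A'_{n,\lambda}$ be the event that $A_{n,\lambda}$ occurs after the blocks $(\xi_1,\dots,\xi_{k_0})$ and $(\xi_{k_0+1},\dots,\xi_{2k_0})$ have been exchanged. It has the same probability as $A_{n,\lambda}$. For $v>0$, put
\[
G:=B_n\cap A_{n,\lambda}\cap A'_{n,\lambda}\cap\{V^n_T(h_n)\le v\}.
\]
With $F_k:=h_n(\sigma_k)$, we have on $G$ that
\[
\Bigl|\int_0^\bullet h_n\diff X^n\Bigr|^*_T\le\sum_{j\ge0}c_jY_j,\qquad Y_j:=\max_{m\le K}\Bigl|\frac1a\sum_{k=1}^mF_k\theta_{k-j}\Bigr|.
\]
Fix $j$, write $i=k-j$, and split $\{1,\dots,K\}$ into four (possibly empty) intervals. For each, we bound the probability that $G$ occurs and the maximal partial sum over that interval exceeds $x$.
\begin{enumerate}[(a)]
\item $i\le0$. The $\theta_i$ involved are independent of $(F_k)_{k\ge1}$. Conditioning on the latter, \eqref{eq:indep} gives the bound $Cvx^{-\alpha}$.
\item $i\ge1$ and $k\le2k_0$. The weights $F_{i+j}\ind_{\{\sigma_{i+j}\le t_0\}}$ are $\G_i$-measurable and bounded by $M$, and they equal $F_{i+j}$ on $G$. Lemma \ref{lem:bounded} gives the bound $CM^\alpha\delta x^{-\alpha}$.
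\item $i>k_0$ and $k>2k_0$. Lemma \ref{lem:weak}, applied to $H_i:=F_{i+j}\ind_{\{2k_0<i+j\le K\}}$, gives the bound $C'vx^{-\alpha}$.
\item $1\le i\le k_0$ and $k>2k_0$. The weights $H_i$, defined as in (c), are $\G_{2k_0}$-measurable. The exchange of blocks preserves the law of the sequence and fixes these weights. It turns $\theta_i$ into $\theta_{i+k_0}$ and $A'_{n,\lambda}$ into $A_{n,\lambda}$. Since $\G_{2k_0}\subseteq\G_{i+k_0}$, Lemma \ref{lem:weak} applies to the sums of $H_i\theta_{i+k_0}$ and gives the bound $C'vx^{-\alpha}$.
\end{enumerate}
Consequently, $\Pro(Y_j>x,\,G)\le wx^{-\alpha}$ for all $j\ge0$ and $x>0$, where $w:=C(M^\alpha\delta+v+C'v)$. As $\rho<\alpha$, this implies $\E[Y_j^\rho;G]\le Cw^{\rho/\alpha}$. As $\rho\le1$, we obtain
\[
\Pro\Bigl(\Bigl|\int_0^\bullet h_n\diff X^n\Bigr|^*_T>\varepsilon\Bigr)\le\Pro(G^c)+C\varepsilon^{-\rho}w^{\rho/\alpha}\sum_{j\ge0}c_j^\rho .
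\]
Now let $n\to\infty$, then $v\to0$, then $\lambda\to\infty$ (using Lemma \ref{lem:empirical}), and finally $\delta\to0$ and $R\to\infty$.
\end{proof}

\begin{prop}\label{prop:lower}
Suppose that $\alpha<2$ or that $X^n$ is uncorrelated. If $|\int_0^\bullet h_n\diff X^n|^*_T\to0$ in probability, then $V^n_T(h_n)\to0$ in probability.
\end{prop}

\begin{proof}
Limits in $n$ are in probability, and sums and maxima over $i$ range over $k_0<i\le K$. Let $j_0$ be the first index with $c_{j_0}>0$. By scaling, we may take $c_{j_0}=1$. The sequence $H_i:=h_n(\sigma_{i+j_0})$ is reverse predictable. For large $n$, we have on $B_n$ that
\[
V^n_T(h_n)\le4M^\alpha\delta+V,\qquad V:=\frac1b\sum_i|H_i|^\alpha .
\]
It therefore suffices to show that $V\to0$ for fixed $\delta$ and $R$. The jumps of the integral vanish, so
\begin{equation}\label{eq:jumps}
a^{-1}\max_i|H_i\zeta_{i+j_0}|\to0 .
\end{equation}
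We shall use a form of Lenglart's domination principle \cite{lenglart}: for $\G_{i-1}$-measurable $\eta_i\in[0,1]$,
\begin{equation}\label{eq:lenglart}
\sum_i\eta_i\to0\quad\text{implies}\quad\sum_i\E[\eta_i\mid\G_i]\to0 .
\end{equation}
Indeed, the indicators $e_i:=\ind\{\sum_{i<l\le K}\eta_l\le1\}$ are reverse predictable, and they all equal one with probability tending to one. Moreover, $\E\sum_ie_i\E[\eta_i\mid\G_i]=\E\sum_ie_i\eta_i\le\E[2\wedge\sum_i\eta_i]\to0$.

\smallskip
\emph{Step 1: removing the filter.} We claim that
\begin{equation}\label{eq:jumps2}
a^{-1}\max_i|H_i\theta_i|\to0 .
\end{equation}
Write $\zeta_{i+j_0}=\theta_i+r_i$, where $r_i:=\sum_{j\ge1}c'_j\theta_{i-j}$ and $c'_j:=c_{j_0+j}$. If all the $c'_j$ vanish, the claim is \eqref{eq:jumps}. Otherwise, the law $\pi$ of $\sum_{j\ge1}c'_j\theta_j$ is non-degenerate.

Let $\pi_i$ be the conditional law of $r_i$ given $\G_{i-1}$. Reversing the order of $\xi_1,\dots,\xi_{i-1}$ shows that $\pi_i$ is the conditional law of $\sum_{1\le j<i}c'_j\theta_j$ given $\G_{i-1}$, convolved with the unconditional law of $\sum_{j\ge i}c'_j\theta_j$. The second factor tends to the point mass at zero. The first tends weakly to $\pi$ almost surely, by dominated convergence for conditional expectations along decreasing $\sigma$-algebras (Hunt's lemma) and the Hewitt--Savage law. Hence $\pi_i\to\pi$ weakly almost surely as $i\to\infty$.

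Choose bounded open intervals $I_1,I_2$ with disjoint closures and positive $\pi$-measure. Then take $\gamma>0$ so small that $\pi(I_1)\wedge\pi(I_2)>\gamma$ and that, for every $y\in\R$, the inequality $|y+r|\ge\gamma|y|$ holds for all $r$ in at least one of the two intervals. This is possible because both intervals work for large $|y|$, while $-y$ is always at distance at least $\operatorname{dist}(I_1,I_2)/2$ from one of them. The events $O_i:=\{\pi_i(I_1)\wedge\pi_i(I_2)\ge\gamma\}\in\G_{i-1}$ almost surely occur for all large $i$.

Let $\iota$ be the largest $i\in(k_0,K]$ with $|H_i\theta_i|>\varepsilon a$, and $\iota:=0$ if there is none. The event $\{\iota=i\}$ and the variables $H_i,\theta_i$ are $\G_{i-1}$-measurable. Therefore
\begin{align*}
\Pro\bigl(\max_i|H_i\zeta_{i+j_0}|\ge\gamma\varepsilon a\bigr)&\ge\sum_i\Pro\bigl(\iota=i,\ O_i,\ |\theta_i+r_i|\ge\gamma|\theta_i|\bigr)\\
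&\ge\gamma\,\Pro(\iota>0)-\gamma\,\Pro\Bigl(\bigcup_{l>k_0}O_l^c\Bigr).
\end{align*}
Since $k_0\to\infty$, \eqref{eq:jumps} forces $\Pro(\iota>0)\to0$. This proves \eqref{eq:jumps2}.

\smallskip
\emph{Step 2: the case $\alpha<2$.} Let $\nu(x):=\#\{1\le l\le k_0:|\theta_l|>x\}$, with $\nu(\infty)=0$. Apply \eqref{eq:lenglart} to $\eta_i:=\ind\{|H_i\theta_i|>\varepsilon a\}$. By \eqref{eq:jumps2} and \eqref{eq:exch},
\begin{equation}\label{eq:nu}
\frac1K\sum_i\nu\bigl(\varepsilon a/|H_i|\bigr)\to0\qquad\text{for every }\varepsilon>0 .
\end{equation}
There is $\kappa>0$ with $\Pro(|\theta|>x)\ge\kappa x^{-\alpha}$ for $x\ge1$. For these $x$, Chebyshev's inequality gives $\Pro(\nu(x)<\kappa k_0x^{-\alpha}/2)\le4x^\alpha/(\kappa k_0)$. Fix $s>0$, sum this over the dyadic $x\in[1,2sa]$, and use that $\nu$ is non-increasing. For large $n$, outside an event of probability at most $Cs^\alpha/\delta$, we find that
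\[
\nu(x)\ge\tfrac18\kappa k_0\,(x\vee1)^{-\alpha}\qquad\text{for all }0<x\le sa .
\]
Outside that event, the left-hand side of \eqref{eq:nu} is at least
\[
\frac{\kappa\delta}{16R}\sum_i\Bigl(\frac{|H_i|^\alpha}{\varepsilon^\alpha b}\wedge1\Bigr)\ind_{\{|H_i|\ge\varepsilon/s\}} .
\]
Once this sum is below one, the truncation at one is inactive. So, outside the exceptional event, $V$ is at most $2R(\varepsilon/s)^\alpha$ plus a term tending to zero. Letting $\varepsilon\to0$ and then $s\to0$ yields $V\to0$.

\smallskip
\emph{Step 3: the uncorrelated case with $\alpha=2$.} Define the reverse predictable sequences
\[
H_i':=H_i\ind\Bigl\{\sum_{l=i}^KH_l^2\le b\Bigr\},\qquad H_i'':=H_i\ind\Bigl\{\sum_{l=i+1}^KH_l^2\le b\Bigr\},\qquad Y_i:=\frac1a\sum_{l=i+1}^KH'_l\theta_l .
\]
Each $Y_l$ is an increment of $\int_0^\bullet h_n\diff X^n$, so $\max_{k_0\le l\le K}|Y_l|\to0$. Expanding $Y_{i-1}^2-Y_i^2$ and summing, we get
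\[
\frac1b\sum_i(H'_i\theta_i)^2=Y_{k_0}^2-\frac2a\sum_iY_iH'_i\theta_i .
\]
Since $b^{-1}\sum_i(Y_iH_i')^2\le\max_iY_i^2\to0$, Lemmas \ref{lem:empirical} and \ref{lem:weak} show that the right-hand side tends to zero. The sequences $H'$ and $H''$ differ in at most one index, so \eqref{eq:jumps2} gives $b^{-1}\sum_i(H''_i\theta_i)^2\to0$.

Choose $\gamma>0$ with $\Pro(|\theta|>\gamma)>2\gamma$, and apply \eqref{eq:lenglart} to $\eta_i:=(b^{-1}(H_i'')^2\wedge1)\ind_{\{|\theta_i|>\gamma\}}$. By \eqref{eq:exch} and the strong law of large numbers, almost surely $\Pro(|\theta_i|>\gamma\mid\G_i)\ge\gamma$ for all large $i$. Hence $\sum_i(b^{-1}(H_i'')^2\wedge1)\to0$, and so $b^{-1}\sum_i(H_i'')^2\to0$. The last quantity exceeds one whenever $H''\ne H$. Therefore $V\to0$.
\end{proof}

For doubly indexed non-negative variables, write $W_{m,n}\rightsquigarrow0$ if $\lim_m\limsup_n\E[W_{m,n}\wedge1]=0$. If a family $(h_{m,n})$ is bounded near the origin, Proposition \ref{prop:upper} shows that
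\begin{equation}\label{eq:double}
V^n_T(h_{m,n})\rightsquigarrow0\quad\text{implies}\quad\Bigl|\int_0^\bullet h_{m,n}\diff X^n\Bigr|^*_T\rightsquigarrow0 .
\end{equation}
The converse holds under the assumption of Proposition \ref{prop:lower}. For either implication, apply the proposition along an increasing sequence $n_m$. Choose it so that the expectation in the hypothesis is at most its upper limit in $n$ plus $1/m$, and the expectation in the conclusion is at least its upper limit minus $1/m$.

\section{Coupled L\'evy noise in statistical mechanics}\label{sect:physics}

The response of a damped harmonic oscillator to CTRW forcing is expressed through integrals of deterministic functions. This motivates the study of the weak convergence
\begin{equation}\label{eq:goal}
\Bigl(X^n,\ \int_0^\bullet f_n\diff X^n\Bigr)\;\Rightarrow\;\Bigl(cX,\ c\int_0^\bullet f\diff X\Bigr).
\end{equation}
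Scalas \& Viles \cite{scalas} proved M1 convergence of the integrals for a fixed continuous integrand and symmetric, uncoupled, uncorrelated CTRWs; see also Burr \cite{burr}. For M1 convergent integrands, \cite[Prop.~2.1]{SW} states J1 convergence for uncorrelated CTRWs, including coupled ones provided $f$ and $X$ have no common discontinuities. Its proof uses that the $X^n$ have \emph{good decompositions}, a uniform semimartingale property introduced in \cite{SW1}. For coupled CTRWs with $\alpha\ge1$, the later version of \cite[Thms.~3.5 and 3.6]{SW2} establishes this property under an additional condition (CC), which for $\alpha>1$ reads $\E[\theta_1\mid J_1]=0$. We will see in Section \ref{sect:finance} that, for $\alpha>1$, good decompositions always fail without it. Correlated CTRWs are covered by \cite[Props.~2.2 and 2.3]{SW} when they are uncoupled and the $c_j$ satisfy further conditions, among them $\sum_jjc_j<\infty$ if $\alpha>1$.

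We begin with smooth integrands. For $g\in C^1[0,\infty)$ and a c\`adl\`ag path $x$, let
\[
I_g(x)_t:=g(t)x_t-g(0)x_0-\int_0^tx_s\,g'(s)\diff s ,
\]
so that $I_g(X^n)=\int_0^\bullet g\diff X^n$. The map
\begin{equation}\label{eq:map}
(x,y)\mapsto(x,\,y+I_g(x))
\end{equation}
is continuous on $\D_{\R^2}[0,\infty)$ for both J1 and M1. Indeed, along a convergent sequence the initial values converge, and the Lebesgue integrals converge locally uniformly. For J1, the same time changes can then be used for the images. For M1, the map acts affinely at each fixed time. It thus takes a parametric representation $((u,v),r)$ of $(x,y)$ to the parametric representation $((u,\,v+g(r)u-g(0)x_0-\int_0^rx_sg'(s)\diff s),\,r)$ of the image, and this operation preserves uniform convergence.

The next proof adapts the isolation of large innovations from \cite{avram}. The point for coupled CTRWs is that a large innovation may be preceded by a long wait, but is unlikely to be followed by one.

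\begin{prop}\label{prop:smooth}
For every $g\in C^1[0,\infty)$, we have $(X^n,I_g(X^n))\Rightarrow(cX,cI_g(X))$ on $(\D_{\R^2}[0,\infty),\dM)$. If $X^n$ is uncorrelated, the convergence holds for $\dJ$.
\end{prop}

\begin{proof}
By \eqref{eq:SH} and the continuity of \eqref{eq:map}, we need only show that $X^n\Rightarrow cX$ in M1. Fix $T>0$. We work on $\{\sigma_K>T\}$, whose limiting probability is close to one for large $R$.

Suppose first that $c_j=0$ for $j>p$. With $\tilde c_l:=\sum_{j>l}c_j$, we have
\begin{equation}\label{eq:BN}
X^n_t=c\bar X^n_t-\frac1a\sum_{l=0}^{p-1}\tilde c_l\,\theta_{N(nt)-l}+\frac1a\sum_{l=0}^{p-1}\tilde c_l\,\theta_{-l}.
\end{equation}
Call $i\in[-p,K]$ \emph{large} if $|\theta_i|>\varepsilon a$, an event of probability at most $C\varepsilon^{-\alpha}/b$. With probability tending to one, all large indices are positive and any two of them differ by more than $p+1$. Let $\ell_n$ be the sum of $\sigma_{i+p}-\sigma_i$ over the large $i\ge1$. As $\theta_i$ is independent of the later waiting times,
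\[
\E[\ell_n\wedge1]\le K\,\Pro(|\theta|>\varepsilon a)\,\E[\sigma_p\wedge1]\to0 .
\]

Let $x'$ be the path $c\bar X^n$, held at its value at $\sigma_i$ throughout $[\sigma_i,\sigma_{i+p+1})$ for each large $i$. Let $y':=x'-\tilde c_l\theta_i/a$ on $[\sigma_{i+l},\sigma_{i+l+1})$ for large $i$ and $0\le l<p$, and $y':=x'$ elsewhere. Then $|x'-c\bar X^n|^*_T\le cp\varepsilon$ and, by \eqref{eq:BN}, $|y'-X^n|^*_T\le3cp\varepsilon$.

The path $y'$ arises from $x'$ by replacing the jump at each such $\sigma_i$ with a monotone staircase on $[\sigma_i,\sigma_{i+p}]$. Traverse the staircase and the jump with equal spatial coordinates, and then let $x'$ catch up in time. This shows that the M1 distance between $x'$ and $y'$ on $[0,t]$ is at most $\ell_n$, for every $t\le T$ outside these intervals. Hence
\[
\dM(X^n,c\bar X^n)\le4cp\varepsilon+2\ell_n+e^{-T}.
\]
Since $\varepsilon$, $T$ and $R$ are arbitrary, this distance tends to zero in probability, and \eqref{eq:SH} gives the claim.

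For a general filter, deleting the $c_j$ with $j>p$ changes $X^n$ on $[0,T]$ by at most $\sum_{j>p}c_jY_j$, where $Y_j:=a^{-1}\max_{m\le K}|\sum_{k=1}^m\theta_{k-j}|$. By \eqref{eq:indep}, the $\rho$-th moment of this sum is at most $CR^{\rho/\alpha}\sum_{j>p}c_j^\rho$. We conclude by letting $p\to\infty$ in the approximation theorem \cite[Thm.~3.2]{billingsley}.
\end{proof}

As $X$ need not be a semimartingale, the limiting integral in \eqref{eq:goal} has to be constructed. Let $\La$ be the space of Borel functions $f:[0,\infty)\to\R$ that are bounded near the origin and satisfy $V_T(f)<\infty$ almost surely for all $T>0$. It contains every locally bounded Borel function.

For $f\in\La$, let $f^{(m)}:=(f\wedge m)\vee(-m)$. Since $U$ is absolutely continuous, mollifying $f^{(m)}$ produces $g_m\in C^1[0,\infty)$ with
\begin{equation}\label{eq:gm}
\int_{[0,m]}|f^{(m)}-g_m|^\alpha\diff U\le\frac1m .
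\end{equation}
If $|f|\le M$ on $[0,t_0]$, we take the mollifiers narrow enough that $|g_m|\le M$ on $[0,t_0/2]$. By \eqref{eq:gm} and dominated convergence, $V_T(f-g_m)\to0$ in probability for every $T$.

We shall twice use the following fact. If $Y^{m,n}\Rightarrow Y^m$ in M1 as $n\to\infty$, for each $m$, then
\begin{equation}\label{eq:transfer}
Y^m\to0\text{ ucp}\quad\text{if and only if}\quad|Y^{m,n}|^*_T\rightsquigarrow0\text{ for all }T.
\end{equation}
This holds because $|Y^{m,n}|^*_T\Rightarrow|Y^m|^*_T$ for all $m$ and all but countably many $T$.

\begin{prop}\label{prop:integral}
There is a unique linear map $f\mapsto\int_0^\bullet f\diff X$ from $\La$ to the c\`adl\`ag processes which extends $g\mapsto I_g(X)$ and has the following property. For every sequence $(h_m)\subseteq\La$ that is bounded near the origin,
\begin{equation}\label{eq:iso}
\int_0^\bullet h_m\diff X\to0\text{ ucp}\quad\text{if and only if}\quad V_T(h_m)\to0\text{ in probability for all }T.
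\end{equation}
If $X$ is a semimartingale and $f$ is locally bounded, then $\int_0^\bullet f\diff X$ is the It\^o integral.
\end{prop}

\begin{proof}
First let the $h_m$ be $C^1$. Then $V^n_T(h_m)\Rightarrow V_T(h_m)$ and $I_{h_m}(\bar X^n)\Rightarrow I_{h_m}(X)$ as $n\to\infty$. So \eqref{eq:iso} follows from \eqref{eq:transfer}, together with \eqref{eq:double} and its converse for the uncorrelated CTRW $\bar X^n$.

Now let $f\in\La$. Take any sequence $g_m\in C^1$, bounded near the origin, with $V_T(f-g_m)\to0$ in probability for all $T$. Applying the smooth case to differences shows that $I_{g_m}(X)$ is Cauchy for ucp convergence and that its limit does not depend on the sequence. This defines a linear extension, and it is the only candidate. To get \eqref{eq:iso} in general, choose smooth $\tilde h_m$, bounded near the origin, such that $V_m(h_m-\tilde h_m)$ and $|\int_0^\bullet(h_m-\tilde h_m)\diff X|^*_m$ tend to zero in probability. Then apply the smooth case to $\tilde h_m$.

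If $X$ is a semimartingale, the two integrals agree on $C^1$ by integration by parts. Both are continuous under locally bounded pointwise convergence of the integrands. The monotone class theorem gives the last claim.
\end{proof}

We can now state the main result. The first condition below asks that the graphs of the $f_n$, weighted by the renewal measures, converge to the graph of $f$. This Young measure type of convergence also underlies the $TL^p$ spaces of \cite{GTS}. The second condition holds trivially if the $f_n$ are uniformly bounded on compacts.

\begin{theorem}\label{thm:main}
Let $X^n$ be a CTRW \eqref{eq:CTRW} satisfying \eqref{eq:doa} and \eqref{eq:filter}, possibly both coupled and correlated. Let $(f_n)$ be a sequence of Borel functions that is bounded near the origin, and let $f\in\La$. Consider the following conditions, required for all $T,\varepsilon>0$ and all bounded continuous $\phi:[0,T]\times\R\to\R$:
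\begin{gather}
\int_{[0,T]}\phi(t,f_n(t))\,U_n(\diff t)\;\longrightarrow\;\int_{[0,T]}\phi(t,f(t))\,U(\diff t),\tag{G}\label{G}\\[1ex]
\lim_{m\to\infty}\limsup_{n\to\infty}\Pro\bigl(V^n_T(f_n\ind_{\{|f_n|>m\}})>\varepsilon\bigr)=0.\tag{UI}\label{UI}
\end{gather}
\begin{enumerate}[\upshape(i)]
\item If \eqref{G} and \eqref{UI} hold, then \eqref{eq:goal} holds on $(\D_{\R^2}[0,\infty),\dM)$. If $X^n$ is also uncorrelated, it holds on $(\D_{\R^2}[0,\infty),\dJ)$.
\item Suppose that $\alpha<2$ or that $X^n$ is uncorrelated. If \eqref{eq:goal} holds on $(\D_{\R^2}[0,\infty),\dM)$, then \eqref{G} and \eqref{UI} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $g_m$ as in \eqref{eq:gm}. The family $(f_n-g_m)$ is bounded near the origin. We first show that \eqref{G} and \eqref{UI} together are equivalent to
\begin{equation}\label{eq:approx}
V^n_T(f_n-g_m)\rightsquigarrow0\qquad\text{for all }T>0 .
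\end{equation}
Assume \eqref{G} and \eqref{UI}. We have
\[
V^n_T(f_n-g_m)\le2V^n_T(f_n\ind_{\{|f_n|>m\}})+2V^n_T(f_n^{(m)}-g_m).
\]
The first term is controlled by \eqref{UI}. By \eqref{G}, the expectation of $V^n_T(f_n^{(m)}-g_m)$ converges to $\int_{[0,T]}|f^{(m)}-g_m|^\alpha\diff U$, which is at most $1/m$ for $m\ge T$. This gives \eqref{eq:approx}.

Conversely, assume \eqref{eq:approx}. If $m'\ge2|g_m|^*_T$, then $|f_n|\ind_{\{|f_n|>m'\}}\le2|f_n-g_m|$ on $[0,T]$, and \eqref{UI} follows. Next, for any $s>0$,
\[
\int_{[0,T]}\bigl(|f_n-g_m|\wedge1\bigr)\diff E^n\le sE^n_T+\bigl(s^{-\alpha}V^n_T(f_n-g_m)\bigr)\wedge E^n_T .
\]
Taking expectations and using the uniform integrability of $(E^n_T)$, we get
\[
\lim_m\limsup_n\int_{[0,T]}\bigl(|f_n-g_m|\wedge1\bigr)\diff U_n=0 .
\]
In the same way, $\int_{[0,T]}(|f-g_m|\wedge1)\diff U\to0$. Since $U_n\to U$ weakly, \eqref{G} is true with $g_m$ in place of both $f_n$ and $f$. The triangle inequality now gives \eqref{G} for bounded Lipschitz $\phi$, and these functions determine weak convergence.

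For (i), \eqref{eq:approx} and \eqref{eq:double} show that $|\int_0^\bullet f_n\diff X^n-I_{g_m}(X^n)|^*_T\rightsquigarrow0$ for all $T$. For each $m$, Proposition \ref{prop:smooth} gives $(X^n,I_{g_m}(X^n))\Rightarrow(cX,cI_{g_m}(X))$ in the stated topology. By Proposition \ref{prop:integral}, $I_{g_m}(X)\to\int_0^\bullet f\diff X$ ucp. Hence \eqref{eq:goal} follows from \cite[Thm.~3.2]{billingsley}.

For (ii), apply the map \eqref{eq:map} with $g=-g_m$ to \eqref{eq:goal}. This yields
\[
\int_0^\bullet(f_n-g_m)\diff X^n\;\Rightarrow\;c\int_0^\bullet(f-g_m)\diff X\qquad\text{in M1.}
\]
The right-hand side tends to zero ucp as $m\to\infty$. By \eqref{eq:transfer} and the converse of \eqref{eq:double}, we obtain \eqref{eq:approx}.
\end{proof}

\begin{remark}
The restriction in (ii) cannot be dropped. Let the $J_k$ be odd integers, let the $\theta_k$ be symmetric signs independent of them (so $\alpha=2$), and let $c_0=c_1=1$ be the only non-zero coefficients. For $f_n(t):=\cos(\pi nt)$, we have $f_n(\sigma_k)=(-1)^k$. The integral then telescopes and is bounded by $2/a$. Thus \eqref{eq:goal} holds with $f=0$, while \eqref{G} fails.
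\end{remark}

\begin{remark}
Among Borel functions bounded near the origin, $\La$ is the largest class on which the integral can be defined by truncation. Indeed, suppose that $\int_0^\bullet f^{(m)}\diff X$ converges ucp. Given $T,\varepsilon>0$, \eqref{eq:iso} provides $m$ such that $\Pro(V_T(f^{(m')}-f^{(m)})>1)\le\varepsilon$ for all $m'\ge m$. Monotone convergence gives $\Pro(V_T(f)=\infty)\le\varepsilon$, so $f\in\La$. We do not treat integrands that are unbounded at the origin.
\end{remark}

Neither \eqref{G} nor \eqref{UI} involves the coupling or the filter, and both are often easy to check. Call the waiting times \emph{spread out} if the law of some $L_k$ has a non-zero absolutely continuous component.

\begin{cor}\label{cor}
Let $X^n$ be as in Theorem \ref{thm:main}, and let $f_n,f$ be Borel functions.
\begin{enumerate}[\upshape(a)]
\item Let $\Sigma\subseteq(0,\infty)$ have finitely many points in each bounded interval. Suppose that the $f_n$ and $f$ are uniformly bounded on compact subsets of $[0,\infty)\setminus\Sigma$. Suppose also that, for almost every $t$, we have $f_n(t_n)\to f(t)$ whenever $t_n\to t$. Then $f\in\La$, and \eqref{G} and \eqref{UI} hold.
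\item If the waiting times are spread out, then \eqref{G} holds if and only if $f_n\to f$ in Lebesgue measure on compacts. In particular, \eqref{eq:goal} then holds for every locally bounded Borel function $f_n=f$.
\item If the waiting times are not spread out, then \eqref{eq:goal} fails for some bounded Borel function $f_n=f$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) As $U$ is absolutely continuous, \eqref{G} follows from $U_n\to U$ and the extended continuous mapping theorem. Fix $s\in\Sigma$. Almost surely, $D$ jumps over $s$, so $E$ is constant near $s$. Hence $f\in\La$. By the Dynkin--Lamperti theorem \cite[Sect.~8.6]{BGT}, both $s-\sigma_{N(ns)}$ and $\sigma_{N(ns)+1}-s$ converge weakly to strictly positive variables. Thus
\[
\lim_{r\downarrow0}\limsup_n\Pro(|\sigma_k-s|\le r\text{ for some }k)=0 ,
\]
which gives \eqref{UI}.

(b) We have $U_n=\int_0^\infty\Pro(\sigma_{\lceil bs\rceil}\in\cdot\,)\diff s$ and $U=\int_0^\infty\Pro(D_s\in\cdot\,)\diff s$. For spread out summands, Prokhorov's local limit theorem \cite[Sect.~4.4]{IL} says that $k^{-1/\beta}L_k\Rightarrow D_1$ holds in total variation. Dilations act continuously on $L^1$, so the integrands converge in total variation for each $s>0$. The range $s>R$ contributes $\E[(E^n_T-R)^+]$ to $U_n[0,T]$, which is uniformly small for large $R$, and likewise for $U$. Hence $U_n\to U$ in total variation on $[0,T]$, and we may replace $U_n$ by $U$ in \eqref{G}.

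The measure $U$ is equivalent to Lebesgue measure, so convergence in measure implies \eqref{G}. Conversely, take $\phi(t,y)=|y-g(t)|\wedge1$ with $g$ continuous. Then \eqref{G} gives
\[
\limsup_n\int_{[0,T]}\bigl(|f_n-f|\wedge1\bigr)\diff U\le2\int_{[0,T]}\bigl(|f-g|\wedge1\bigr)\diff U,
\]
and the right-hand side can be made arbitrarily small.

(c) There is a Borel set $B$ of Lebesgue measure zero that carries the laws of all the $L_k/n$. For $f=\ind_B$, we have $\int_0^\bullet f\diff X^n=X^n$, whereas $\int_0^\bullet f\diff X=0$ by \eqref{eq:iso}. Since $X$ is not identically zero, \eqref{eq:goal} fails.
\end{proof}

If $\dM(f_n,f)\to0$, then part (a) applies with $\Sigma=\emptyset$, both to the $f_n$ and to their left-continuous versions. Under \eqref{eq:doa} and \eqref{eq:filter}, this special case already gives the conclusions of \cite[Props.~2.1--2.3]{SW} for every coupling, with the limit understood as in Proposition \ref{prop:integral}. Their assumptions on common discontinuities, symmetry, the derivatives $f_n'$, and the monotonicity and tail sums of the $c_j$ are not needed.

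\section{Instability of the financial gain in mathematical finance}\label{sect:finance}

Coupled CTRWs serve as tick-by-tick price models in which returns depend on trade durations; see \cite[Sect.~4]{SW}. If $X^n$ is an arithmetic price process, Theorem \ref{thm:main} describes the limiting gain of trading schedules fixed in advance. For adapted strategies, \cite[Thm.~3.6]{SW2} gives stability under (CC). The next result shows that, for $\alpha>1$, this condition cannot be weakened.

\begin{prop}\label{prop:CC}
Let $X^n$ be uncorrelated with $1<\alpha\le2$, and suppose that $\E[\theta_1\mid J_1]$ is not almost surely zero. Then there are c\`adl\`ag processes $H^n$, adapted to the natural filtration of $N(n\bullet)$, and constants $\varepsilon_n\to0$ such that $|H^n|\le\varepsilon_n$ and
\[
\int_0^tH^n_{s-}\diff X^n_s\to\infty\qquad\text{in probability, for every }t>0 .
\]
\end{prop}

\begin{proof}
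The signed measure $\E[\theta_1;J_1\in\cdot\,]$ on $(0,\infty)$ is non-zero, so $\mu:=\E[\theta_1;J_1>u]\ne0$ for some $u>0$. Put $\varepsilon_n:=(a/b)^{1/2}$, which tends to zero as $\alpha>1$, and
\[
H^n_t:=\sgn(\mu)\,\varepsilon_n\ind\{t-\sigma_{N(nt)}\ge u/n\}.
\]
Then $H^n_{\sigma_k-}=\sgn(\mu)\,\varepsilon_n\ind_{\{J_k>u\}}$. By the strong law of large numbers, the integral equals $c_0\varepsilon_n^{-1}E^n_t(|\mu|+o(1))$. It remains to note that $E^n_t\Rightarrow E_t>0$.
\end{proof}

The pairs $(H^n,X^n)$ converge together in J1 to $(0,c_0X)$. If the $X^n$ had good decompositions for a filtration to which $N(n\bullet)$ is adapted, then \cite[Thm.~2.6 and Prop.~2.8]{SW1} would force the integrals to vanish. So good decompositions fail, and the proof of \cite[Prop.~2.1]{SW} does not cover these CTRWs. The obstruction can persist in the limit.

\begin{prop}\label{prop:nonsemi}
Let $1<\alpha<2$, let $\Pro(J_1>x)=x^{-\beta}$ for $x\ge1$, and set $\theta_k:=J_k^{\beta/\alpha}-\alpha/(\alpha-1)$. Then \eqref{eq:doa} holds, but $X$ is not a semimartingale for any filtration to which it is adapted.
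\end{prop}

\begin{proof}
The $\theta_k$ are centred Pareto variables of index $\alpha$, so both marginals in \eqref{eq:doa} converge. Away from the origin, the measures $k\,\Pro((k^{-1/\alpha}\theta_1,k^{-1/\beta}J_1)\in\cdot\,)$ converge to the image of $\beta x^{-1-\beta}\diff x$ under $x\mapsto(x^{\beta/\alpha},x)$. Any joint limit point is infinitely divisible with this L\'evy measure. It has no Gaussian part, and its drift is determined by the marginals. Hence \eqref{eq:doa} holds, with $\Delta Z=(\Delta D)^{\beta/\alpha}$.

For each jump time $s$ of $D$, the process $X$ is constant on $[D_{s-},D_s)$ and jumps by $(\Delta D_s)^{\beta/\alpha}$ at $D_s$. These points $D_s$ are dense in the closed range of $D$. The maximal open intervals on which $X$ is constant are therefore exactly the intervals $(D_{s-},D_s)$. Let
\[
H^\varepsilon:=\sum_{s:\,\Delta D_s>\varepsilon}\ind_{(D_{s-}+\varepsilon,\;D_s]}.
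\]
This process is left-continuous, and $H^\varepsilon_t=1$ precisely when $X$ is constant on $(t-r,t)$ for some $r\in(\varepsilon,t]$. So it is predictable for the natural filtration of $X$. If $X$ were a semimartingale, the integrals
\[
\int_0^1H^\varepsilon\diff X=\sum_{s:\,D_s\le1}(\Delta D_s)^{\beta/\alpha}\,\ind_{\{\Delta D_s>\varepsilon\}},\qquad\varepsilon>0,
\]
would be bounded in probability, since $|H^\varepsilon|\le1$. However, they increase to infinity almost surely as $\varepsilon\downarrow0$, because $E_1>0$ and $\int_0^1x^{\beta/\alpha-1-\beta}\diff x=\infty$.
\end{proof}

For this model, the limit in \eqref{eq:goal} is thus not available as an It\^o integral. Proposition \ref{prop:integral} and both parts of Theorem \ref{thm:main} nevertheless apply.

\end{document}
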